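# A Dimension-Free Reduction from Bounded Simulation Outcomes to Normal Observations

Claude

*Autonomous unpublished manuscript*

### Abstract

A simulation algorithm for a belief network usually estimates many probabilities at once. A Bayesian analysis under an arbitrary prior needs the joint distribution of the errors. For $d$ probabilities, the normal approximation to the sample mean can fail in total variation until the number of trials is of order $d^2$, even after smoothing. We show that a different estimate avoids this barrier. Suppose that the outcomes are independent and identically distributed, with unknown mean and covariance, and that the standardized outcomes have norm at most a known $\rho$. We convert them online into a sequence that is within total variation $\delta$ of a sequence of independent normal vectors with the same mean. The covariance of these vectors is announced to the user, and with probability at least $1-\delta$ it exceeds the true covariance by a factor of at most $1+\eta$. The first $t$ vectors cost $(1+\eta)t+O(\eta^{-4}\rho^2\ln^4(\rho/\eta\delta))$ outcomes. When $\rho$ is of order $\sqrt d$, the start-up cost is nearly linear in $d$, and we prove that a linear cost is necessary. We derive stopping rules with nearly normal errors for *logic sampling*, for *likelihood weighting* with a known bound on the weights, and for random-scan *straight simulation* with a known bound on the mixing time.

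# 1 Introduction

Dagum and Horvitz [1993] asked what one should believe about an inference probability after a finite amount of simulation. For a single probability estimated by Bernoulli trials, they answered with a beta distribution, and they derived a stopping rule from it. They set aside the normal distribution because its accuracy after finitely many trials was unknown. Their analysis covers weighted outcomes only through a Bernoulli bound, and it does not cover a single long run of a Markov chain.

The diagnostic systems that motivated their work pose a harder version of the question. Such a system estimates the probabilities of hundreds of diseases from the same trials, and a decision may depend on all of them. To combine a simulation with an arbitrary prior on this vector, we need a likelihood function for the whole vector. Confidence bounds on its coordinates do not supply one.

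The Central Limit Theorem suggests a normal likelihood. In $d$ dimensions, however, that likelihood can be badly wrong for the sample mean until there are about $d^2$ trials. We show that for bounded outcomes of standardized norm $O(\sqrt d)$, a number of trials of order $d$ times a power of $\ln d$ suffices for a different estimate. The estimate is a randomly weighted average with a little added noise. Its covariance is within a factor $1+O(\eta)$ of that of the sample mean, for any fixed $\eta>0$.

The main result, Theorem 5.3, is a reduction. It turns a stream of bounded outcomes from an unknown distribution into a stream that no test can distinguish, with advantage greater than $\delta$, from normal observations with the same mean. It assumes no independence among coordinates, symmetry, or smoothness. Every estimator, test, and Bayesian stopping rule designed for a normal mean can therefore be applied to bounded outcomes at almost the same cost.

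# 2 Belief Networks and Joint Inferences

Let $z$ denote an instantiation of the unobserved nodes of a belief network, and let $e$ denote evidence with $\Pr[e]>0$. A *joint inference* is a vector

$$\phi=\sum_z \chi(z)\Pr[z|e]\in\mathbb R^d,$$

where $\chi$ is a given function whose range has Euclidean diameter at most $R$.

If $\chi$ lists the indicators of $d$ hypotheses, then $\phi$ lists their posterior probabilities, and we may take $R=\sqrt d$. If at most $r$ hypotheses can hold together, we may take $R=\sqrt{2r}$, however large $d$ is.

# 3 Monte Carlo Methods

A simulation supplies independent and identically distributed outcomes $\zeta_1,\zeta_2,\ldots\in\mathbb R^d$, with mean $\phi$ and covariance $\Sigma$. We measure cost by the number of outcomes. Algorithms may use real arithmetic and may draw from known distributions.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the semidefinite order. The symbol $Z$ denotes a standard normal variable or vector, independent of everything else, and $g_v$ denotes the density of $\mathcal N(0,v)$. Two random objects are *within $\delta$* if the total variation distance between their distributions is at most $\delta$. The standard scalar concentration inequalities that we use appear in [Boucheron et al., 2013].

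For one mean, stopping rules are well understood. Dagum et al. [2000] gave a rule that is optimal within a constant factor, and Pradhan and Dagum [1996] applied it to belief networks. Huber [2017] gave an estimate whose relative error has an exactly known distribution. Confidence sets that are valid for finite samples and have asymptotically normal size are known in one dimension [Austern and Mackey, 2022] and in fixed dimension [Ramdas and Martinez-Taboada, 2026]. Our concern is the error distribution when the dimension is almost as large as the number of trials.

# 4 Central-Limit Convergence Analysis

Suppose that $\Sigma=I$ and $|\zeta-\phi|\le\rho$. The standardized mean of $n$ outcomes is then within Wasserstein distance $O(\rho\sqrt{d/n}\,\ln n)$ of a normal vector, and this bound is optimal up to the logarithm [Zhai, 2018; see also Eldan et al., 2020]. After independent normal noise is added, it yields a bound in total variation. For $\rho$ of order $\sqrt d$, the bound is useful only when $n\gg d^2$.

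The comparison of multinomial and normal experiments by Carter [2002] likewise needs $n\gg d^2$, up to logarithms. Far fewer outcomes suffice to approximate the probabilities of rectangles [Chernozhukov et al., 2017], but those approximations do not justify a normal likelihood.

The obstruction is skewness, which accumulates over the coordinates. We record the standard example.

**Proposition 4.1** *Let $\zeta$ be $\sqrt d$ times a uniformly chosen coordinate vector, and let $\bar\zeta$ be the mean of $n$ outcomes. Fix $\kappa$, and let $G$ be an independent centered normal vector with covariance at most $\kappa I$. If $d\to\infty$ and $d\le n=o(d^2)$, then $\sqrt n(\bar\zeta-\phi)+G$ is at total variation distance $1-o(1)$ from every centered normal distribution with covariance at most $\kappa I$.*

PROOF See Appendix, Part II. □

# 5 Normal Analysis of Convergence

## 5.1 Overview

We begin with a rough estimate $m$ and a reserve of normal noise, to be added at the end. Let $N$ be Poisson with mean $\lambda$, and put $\alpha_j=(\zeta_j-m)/\lambda$. Formally,

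$$\mathbf E\prod_{j\le N}(1-\alpha_j\cdot\nabla)=e^{-(\phi-m)\cdot\nabla},$$

and the operator on the right translates a density by $\phi-m$. If each outcome could apply its factor to the density of the output, then the output would be normal with mean $\phi$. The difficulty is that the factors do not preserve positivity.

To second order, a factor moves the output by $\alpha_j$ and removes $\alpha_j\alpha_j^\top$ from the covariance of the reserve. On a normal density of variance $v$ along $\alpha_j$, the remainder has relative size about $v^{-3/2}$. We can therefore correct the remainder by treating a fraction of about $v^{-3/2}$ of the outcomes specially. Each special outcome uses $v$ times the ordinary share of the reserve. The average surcharge is about $v^{-1/2}$, which is small. The correction takes place on a line, so the dimension does not enter.

Several ingredients come from earlier work. The displayed identity is the Poisson estimator [Wagner, 1987; Beskos et al., 2006]. Subtracting an estimated covariance from injected noise is a known second-order correction in stochastic-gradient sampling [Vollmer et al., 2016; Das et al., 2023]. Truncated signed densities are used in reductions between specified statistical models [Ma and Wu, 2015; Brennan et al., 2018; Lou et al., 2024]. Our error analysis is a form of Lindeberg's replacement argument. The new step is the rare, wide correction, which handles all higher orders at a small cost in variance.

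## 5.2 Updating a Normal Distribution with One Outcome

**Lemma 5.1** *Let $0<\beta\le1$, $\ell\ge1$, and $v=64\ell^3/\beta^2$. There is an explicit random pair $(\xi,V)\in\mathbb R\times\{1,v\}$ with $\mathbf EV\le1+\beta$ such that the density of $\xi+\sqrt{v-V}\,Z$ is within $6e^{-2\ell}$, in $L^1$, of*

$$\psi(x)=(1+x/v)\,g_v(x).$$

PROOF Put $u_0=\beta/(4\ell)$ and $p=u_0^3=\beta/v$. Define

$$h(x)=\psi(x)-(1-p)\,g_{v-1}(x-1),$$

so that $\int h=p$. Let $h_+$ and $h_-$ be its positive and negative parts. With probability $1-p$, set $(\xi,V)=(1,1)$. With probability $p$, set $V=v$ and draw $\xi$ from the density $q=h_+/\int h_+$. Then $\mathbf EV\le1+pv=1+\beta$. The density in the statement is $\psi-h+pq$, and $\|pq-h\|_1\le2\|h_-\|_1$.

We show that $h(x)\ge0$ for $|x|\le vu_0$. With $u=x/v$, direct calculation gives

$$\ln\frac{\psi(x)}{g_{v-1}(x-1)}=\Big[\ln(1+u)-u+\frac{u^2}2\Big]+\frac{(1-u)^2}{2(v-1)}+\frac12\ln\Big(1-\frac1v\Big).$$

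For $|u|\le u_0\le1/4$, the bracket is at least $-\frac23u_0^3$. Since $\ln(1-1/v)\ge-1/(v-1)$, the other two terms sum to at least $-u_0/(v-1)$. This quantity is at least $-\frac13u_0^3$, because $vu_0^2=4\ell$. The ratio is therefore at least $e^{-p}\ge1-p$, as required.

It follows that

$$\|h_-\|_1\le\mathbf P\big[|1+\sqrt{v-1}\,Z|>vu_0\big]+\|\psi_-\|_1 .$$

The first term is at most $e^{-(vu_0-1)^2/2v}\le e^{-2\ell+u_0}\le2e^{-2\ell}$. The second is at most $\int_v^\infty(x/v)g_v(x)\,dx=g_v(v)\le e^{-2\ell}$. □

For a measurable $f:\mathbb R^d\to[0,1]$ and a matrix $B\succeq0$, write

$$F(y,B)=\mathbf Ef(y+B^{1/2}Z).$$

When $B$ is positive definite, $F$ is smooth in $y$.

**Lemma 5.2** *If $B$ is positive definite and $B\succeq v\alpha\alpha^\top$, then*

$$\big|\mathbf EF(y+\xi\alpha,\;B-V\alpha\alpha^\top)-F(y,B)-\alpha\cdot\nabla_yF(y,B)\big|\le6e^{-2\ell}.$$

PROOF Let $H(x)=F(y+x\alpha,\,B-v\alpha\alpha^\top)$, which lies in $[0,1]$. The expectation in the statement equals $\mathbf EH(\xi+\sqrt{v-V}\,Z)$. Also,

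$$F(y+t\alpha,B)=\int H(x)\,g_v(x-t)\,dx .$$

Adding the value and the derivative at $t=0$ gives $F(y,B)+\alpha\cdot\nabla_yF(y,B)=\int H\psi$. Lemma 5.1 completes the proof. □

## 5.3 The Conversion Algorithm

The inputs are $0<\eta\le1$, $0<\delta\le1/2$, $\rho\ge1$, and a matrix $T\succeq0$. The matrix $T$ is an optional regularizer and may be zero. Put $\beta=\eta/16$ and $\ell_k=\ln(k^2/\delta)$. Let $k_0$ be the least positive integer such that

$$k\ge4000\,\beta^{-4}\rho^2\ell_k^4\qquad\text{for all }k\ge k_0.\tag{1}$$

**Pilot.** Let $m$ be the mean of the first $k_0$ outcomes. Let $S$ be the mean of $(\zeta-m)(\zeta-m)^\top$ over the next $k_0$ outcomes. Announce $\Gamma=(S+T)/(1-\beta)$.

**Blocks.** For $k=k_0,k_0+1,\ldots$, perform the following steps with fresh randomness.

1. Put $\lambda=(1+8\beta)k$ and $n=\lceil(1+\beta)\lambda\rceil$. Read $n$ new outcomes, and set $\alpha_j=(\zeta_j-m)/\lambda$.
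2. Draw $n$ independent pairs $(\xi_j,V_j)$ from Lemma 5.1 with $\ell=\ell_k$. Draw a Poisson variable $N$ with mean $\lambda$.
3. If $N\le n$ and $B=\Gamma/k-\sum_{j\le N}V_j\alpha_j\alpha_j^\top$ is positive semidefinite, set
$$\bar Y=m+\sum_{j\le N}\xi_j\alpha_j+B^{1/2}Z.$$
Otherwise, set $\bar Y=m$.
4. Draw $G_1,\ldots,G_k$ independently from $\mathcal N(0,\Gamma)$, and let $\bar G$ be their mean. Write the $k$ vectors $\bar Y+G_i-\bar G$.

Let $Y_1,Y_2,\ldots$ be the vectors written. The matrix operations take time $O(d^2)$ per outcome and $O(d^3)$ per block.

**Theorem 5.3** *Let the outcomes be independent and identically distributed. Suppose that $\Sigma+T$ is invertible and that, almost surely,*

$$|(\Sigma+T)^{-1/2}(\zeta-\phi)|\le\rho .$$

*Then the following statements hold.*

1. *The infinite sequence $(\Gamma,Y_1,Y_2,\ldots)$ is within $\delta$ of $(\Gamma,\ \phi+\Gamma^{1/2}Z_1,\ \phi+\Gamma^{1/2}Z_2,\ldots)$, where the $Z_i$ are independent standard normal vectors, independent of $\Gamma$.*
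2. *With probability at least $1-\delta$, we have $\Sigma+T\preceq\Gamma\preceq(1+\eta)(\Sigma+T)$.*
3. *For every $t$, the vector $Y_t$ is written after at most $(1+\eta)t+n_0$ outcomes, where*
$$n_0=4k_0=O\Big(\frac{\rho^2}{\eta^4}\ln^4\frac{\rho}{\eta\delta}\Big)$$
*and the implied constant is absolute.*

*Suppose instead that we know an invertible matrix $\Gamma_0\succeq\Sigma$ with $|\Gamma_0^{-1/2}(\zeta-\phi)|\le\rho$ almost surely. Then statements 1 and 3 hold when the algorithm uses $\Gamma=\Gamma_0$.*

PROOF See Appendix, Part I. □

Take $\eta\le1/2$, read $n\ge n_0/\eta$ outcomes, and average the vectors written. Up to total variation $\delta$, the error of this average is normal with a known covariance. With probability at least $1-\delta$, that covariance is at most $(1+O(\eta))(\Sigma+T)/n$.

In the example of Proposition 4.1, we may take $T=\mathbf 1\mathbf 1^\top/d$, so that $\Sigma+T=I$ and $\rho=\sqrt d$. For fixed $\eta$ and $\delta$, the new estimate needs $O(d\ln^4d)$ outcomes. The smoothed sample mean needs order $d^2$.

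## 5.4 The Role of the Prior

Theorem 5.3 holds separately for each outcome distribution, so it holds under every prior.

**Corollary 5.4** *Consider the outcome distributions that satisfy the last hypothesis of Theorem 5.3 for given $\Gamma_0$ and $\rho$. Take any procedure that observes independent $\mathcal N(\phi,\Gamma_0)$ vectors, stops after $\tau$ of them, and makes a decision. Run it on $Y_1,Y_2,\ldots$*

1. *For every such distribution, the stopping time and decision are jointly within $\delta$ of those in the normal model. The procedure uses at most $(1+\eta)\tau+n_0$ outcomes.*
2. *For every prior on these distributions, the posterior of $\phi$ given the observed $Y_i$ has expected total variation distance at most $2\delta$ from the posterior computed with the normal likelihood.*

PROOF The first statement follows from Theorem 5.3, because processing cannot increase total variation distance. For the second, average over the prior. The joint distribution of $\phi$ and the observed vectors is then within $\delta$ of its counterpart in the normal model. The expected distance between the conditional distributions is at most the distance between the joint distributions plus that between the marginals of the observations. □

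The normal posterior requires only a prior on $\phi$. No prior on the remaining features of the outcome distribution has to be assessed. In particular, a normal prior is conjugate and plays the part of the beta distribution in [Dagum and Horvitz, 1993].

## 5.5 Stopping Rules

The user may also prescribe the error distribution in advance. From here on, $\tilde O$ hides a factor polynomial in $1/\eta$ and $\ln(R/s\delta)$. It hides no dependence on $d$.

**Theorem 5.5** *Let independent and identically distributed outcomes lie in a set of known diameter at most $R$, and let $0<s\le R$. There is a stopping rule whose output is within $\delta$ of $\mathcal N(\phi,s^2I)$. With probability at least $1-\delta$, it uses at most*

$$(1+\eta)\frac{\|\Sigma\|}{s^2}+\tilde O\Big(\frac Rs\Big)$$

*outcomes. It never uses more than $\tilde O(R^2/s^2)$ outcomes.*

PROOF Apply Theorem 5.3 with $T=RsI$ and $\rho=\sqrt{R/s}$, and with $\eta/3$ in place of $\eta$. The hypothesis holds because $|\zeta-\phi|\le R$. Once $\Gamma$ is announced, put $t=\lceil\|\Gamma\|/s^2\rceil$, and output

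$$\frac1t\sum_{i\le t}Y_i+(s^2I-\Gamma/t)^{1/2}Z.$$

For the ideal sequence of statement 1, this output has distribution $\mathcal N(\phi,s^2I)$ given $\Gamma$. By statements 2 and 3, with probability at least $1-\delta$ the cost is at most

$$(1+\eta/3)^2\,\frac{\|\Sigma\|+Rs}{s^2}+2+n_0 .$$

Finally, $\|S\|\le R^2$ always, so $\|\Gamma\|\le3R^2$. □

Any other positive definite target covariance reduces to this case by a linear change of coordinates.

# 6 Upper Versus Lower Bounds on Run Time

The start-up cost in Theorem 5.3 cannot be improved by more than logarithmic factors when $\eta$ is fixed.

**Theorem 6.1** *Let $d\ge1$, $T=0$, $\rho=\sqrt{101d}$, $\eta\le1$, and $\delta\le1/300$. No algorithm satisfies statements 1–3 of Theorem 5.3 with $n_0\le d$ for every distribution that meets its hypothesis.*

Both terms in Theorem 5.5 are needed at every individual distribution.

**Theorem 6.2** *Let $\delta\le1/64$, $u=\sqrt{2\ln(1/\delta)}$, and $R\ge4us$. Suppose that the output of a rule is within $\delta$ of $\mathcal N(\phi,s^2I)$ for every distribution on a closed ball of diameter $R$. If, under one such distribution with covariance $\Sigma$, the rule stops within $n$ outcomes with probability at least $1-\delta$, then*

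$$n\ge\frac{uR}{16s}\qquad\text{and}\qquad n\ge\big(1-O(\delta^{1/4})\big)\frac{\|\Sigma\|}{s^2}-O\Big(\frac Rs\Big).$$

We prove both theorems in Part II of the Appendix.

# 7 Performance of Simulation Algorithms

We now estimate the joint inference $\phi$ of Section 2, with $0<s\le R$. In each case, the leading term of the cost is governed by the covariance in that algorithm's own central limit theorem. None of the rules needs to know this covariance.

## 7.1 Analysis of Logic Sampling

Each trial accepted by the rejection method is an independent draw $z$ from $\Pr[z|e]$. Theorem 5.5 applies directly to the outcomes $\chi(z)$, and $\Sigma$ is the posterior covariance of $\chi$. Each outcome takes $1/\Pr[e]$ trials on average.

## 7.2 Analysis of Straight Simulation

Suppose that each step resamples a uniformly chosen unobserved node from its conditional distribution. Let $t_{\rm mix}$ be a known number of steps after which the chain is within $1/4$ of $\Pr[z|e]$, from every start. For the stationary chain $(z_t)$, put

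$$\Sigma_{\rm SS}=\sum_{t=-\infty}^\infty\operatorname{Cov}\big(\chi(z_0),\chi(z_t)\big).$$

**Corollary 7.1** *From a single run with any start, we can produce an output within $\delta$ of $\mathcal N(\phi,s^2I)$. With probability at least $1-\delta$, the number of steps is at most*

$$(1+\eta)\frac{\|\Sigma_{\rm SS}\|}{s^2}+\tilde O\Big(\frac{t_{\rm mix}R}{s}\Big).$$

PROOF Let $n_1=\tilde O(R^2/s^2)$ be the worst-case bound in Theorem 5.5. Alternate gaps of $g=t_{\rm mix}\lceil\log_2(n_1/\delta)\rceil$ steps with segments of $L=\lceil g/\eta\rceil$ steps. Use the segment averages of $\chi$ as outcomes.

Given the past, each segment starts within $2^{-g/t_{\rm mix}}\le\delta/n_1$ of stationarity. The first $n_1$ outcomes are therefore jointly within $\delta$ of independent stationary segment averages.

The transition operator is an average of orthogonal projections, so all autocovariances of a real function of the state are nonnegative. Hence a stationary segment average has covariance at most $\Sigma_{\rm SS}/L$. Each outcome costs $g+L\le(1+\eta)L$ steps. Apply Theorem 5.5, and divide $\eta$ and $\delta$ by suitable constants. □

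## 7.3 Analysis of Likelihood Weighting

A trial draws $z$ from a sampling distribution that is positive wherever $\Pr[z,e]$ is. Its weight $w$ is $\Pr[z,e]$ divided by the sampling probability. Suppose that $w\le a$ for a known $a$, and put

$$\Sigma_{\rm LW}=\frac{\mathbf E\big[w^2(\chi-\phi)(\chi-\phi)^\top\big]}{\Pr[e]^2}.$$

**Corollary 7.2** *Likelihood weighting can produce an output within $\delta$ of $\mathcal N(\phi,s^2I)$. With probability at least $1-\delta$, the number of trials is at most*

$$(1+\eta)\frac{\|\Sigma_{\rm LW}\|}{s^2}+\tilde O\Big(\frac{aR}{s\Pr[e]}\Big).$$

PROOF Assume that $\eta\le1/2$. Accepting a trial with probability $w/a$ yields a posterior draw, and the acceptance rate is $p=\Pr[e]/a$. Let $r=\lceil C\eta^{-2}\ln(2R/s\delta)\rceil$ for a large constant $C$. In a preliminary run, let $L$ be the number of trials needed for $r$ acceptances. By Chernoff's bound, $r/2\le Lp\le2r$ with probability at least $1-\delta$.

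We use the unbiased ratio estimate of Lahiri [1951] and Midzuno [1952]. A batch consists of one accepted trial and $L-1$ ordinary trials. Its outcome is $\zeta=\sum_iw_i\chi_i/W$, where $W=\sum_iw_i$.

The outcome is symmetric in the trials. Its distribution is therefore that obtained from $L$ ordinary trials under the density $W/(L\Pr[e])$. Thus $\mathbf E\zeta=\phi$, and $\zeta$ lies in the convex hull of the range of $\chi$. Theorem 5.5 gives the required output for every value of $L$.

To bound the cost, put $U=\sum_iw_i(\chi_i-\phi)$. For a unit vector $x$,

$$\operatorname{Var}(x\cdot\zeta)=\mathbf E\Big[\frac{(x\cdot U)^2}{W\,L\Pr[e]};\ W>0\Big],$$

where the expectation is over ordinary trials. The event $W\ge(1-\eta)L\Pr[e]$ contributes at most $x^\top\Sigma_{\rm LW}x/((1-\eta)L)$. On its complement, the integrand is at most $R^2$, since $|U|\le RW$. The complement has probability at most $e^{-\eta^2Lp/2}$, which is at most $s^2/R^2$ when $Lp\ge r/2$.

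With probability at least $1-2\delta$, the number of batches is therefore at most

$$n_2=\frac{1+\eta}{1-\eta}\cdot\frac{\|\Sigma_{\rm LW}\|}{Ls^2}+\tilde O\Big(\frac Rs\Big),$$

where we may take $n_2\ge r$. Except with probability $\delta$, obtaining $n_2$ acceptances takes at most $2n_2/p\le\eta Ln_2$ trials. The total is then at most $L+(1+\eta)Ln_2$. Use $L\le2r/p$, and divide $\eta$ and $\delta$ by suitable constants. □

# 8 Summary and Conclusions

For inference about a mean, bounded independent outcomes can stand in for normal observations of almost the same covariance, at an exchange rate close to one. The start-up cost is the squared standardized radius, up to logarithms. For radius of order $\sqrt d$, this cost is nearly linear in $d$, whereas the sample mean can require order $d^2$ outcomes. The reduction provides one likelihood for all the probabilities that a simulation estimates, and that likelihood is accurate under every prior.

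The result has limits. The conversion is randomized, goes in one direction only, and requires a known bound on the outcomes. The constants in Equation 1 are large, and we make no claim of practical efficiency. We leave open the correct power of the logarithm in the start-up cost.

# Appendix

## Part I: Analysis of the Conversion Algorithm

We use the matrix Bernstein inequality with intrinsic dimension [Tropp, 2015, Theorem 7.7.1; see also Minsker, 2017]. Let $X_j$ be independent, centered, symmetric random matrices with $\|X_j\|\le b$, and let $D\succeq\sum_j\mathbf EX_j^2$. For $t\ge\|D\|^{1/2}+b/3$, the inequality gives

$$\mathbf P\Big[\Big\|\sum_jX_j\Big\|\ge t\Big]\le\frac{8\operatorname{tr}D}{\|D\|}\exp\Big(-\frac{t^2/2}{\|D\|+bt/3}\Big).$$

**Lemma A.1** *Let $x_1,\ldots,x_n$ be independent copies of a vector $x$ with $|x|^2\le b$, and suppose that $M=\mathbf Exx^\top\preceq2I$. For $0<\beta\le1$,*

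$$\mathbf P\Big[\Big\|\frac1n\sum_jx_jx_j^\top-M\Big\|>\beta\Big]\le8(b+1)\,e^{-n\beta^2/7b}.$$

PROOF The claim is trivial unless $n\beta^2\ge7b$. Take $X_j=x_jx_j^\top-M$, so that $\|X_j\|\le b$ and $\mathbf EX_j^2\preceq bM$. Take $D=nb(M+yy^\top)$ for a unit vector $y$. Then $nb\le\|D\|\le3nb$ and $\operatorname{tr}D\le nb(b+1)$. The value $t=n\beta$ satisfies the required condition, and the bound follows. □

We now prove Theorem 5.3. The distribution of the algorithm's output transforms naturally under an invertible linear map $A$, provided that $T$ is replaced by $ATA^\top$. We may therefore assume that $\Sigma+T=I$. Then $\Sigma\preceq I$ and $|\zeta-\phi|\le\rho$. Equation 1 implies that $\ell_k\ge1$ and $k\ge4000\beta^{-4}\rho^2$ for $k\ge k_0$.

**The pilot.** We have $\mathbf E|m-\phi|\le\rho/\sqrt{k_0}\le\sqrt\beta/2$. The bounded-differences inequality gives

$$\mathbf P\big[|m-\phi|^2>\beta\big]\le e^{-k_0\beta/8\rho^2}\le\delta/4 .$$

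Fix $m$ with $|m-\phi|^2\le\beta$, and put

$$M=\mathbf E(\zeta-m)(\zeta-m)^\top=\Sigma+(\phi-m)(\phi-m)^\top.$$

Then $I\preceq M+T\preceq(1+\beta)I$. Lemma A.1, with $b=4\rho^2$, shows that $\|S-M\|\le\beta$ except with probability $40\rho^2e^{-k_0\beta^2/28\rho^2}\le\delta/4$. Hence, with probability at least $1-\delta/2$,

$$I\preceq\Gamma\preceq(1+4\beta)I,\qquad M\preceq(1+\beta)I,\qquad|\zeta-m|\le2\rho\ \text{ almost surely}.\tag{2}$$

This proves statement 2. If $\Gamma_0$ is given, we instead choose coordinates in which $\Gamma_0=I$. Equation 2 then follows from $|m-\phi|^2\le\beta$ alone.

For the next three steps, we condition on a pilot that satisfies Equation 2 and consider the block of size $k$. Write $\ell=\ell_k$.

**The reserve is rarely exhausted.** Apply Lemma A.1 to $x_j=\sqrt{V_j}\,(\zeta_j-m)$. Their second-moment matrix is at most $(1+\beta)^2I\preceq2I$, and we may take

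$$b=4v\rho^2=256\rho^2\ell^3/\beta^2.$$

Equation 1 gives $b\le\beta k$ and $n\beta^2/7b\ge2\ell$. Also, $n\le(1+2\beta)\lambda$. Thus, except with probability $16ke^{-2\ell}\le\delta/k^2$,

$$\sum_{j\le n}V_j\alpha_j\alpha_j^\top\preceq\frac n{\lambda^2}\big((1+\beta)^2+\beta\big)I\preceq\frac{1+7\beta}\lambda I.\tag{3}$$

Moreover, $\mathbf P[N>n]\le e^{-\beta^2\lambda/3}\le\delta/k^2$. Let $\mathcal G$ be the event that $N\le n$ and Equation 3 holds. Since $\Gamma/k\succeq(1+8\beta)I/\lambda$, the reserve remains at least $\beta I/\lambda$ on $\mathcal G$.

Because $b\le\beta\lambda$, every possible increment $\alpha$ also satisfies

$$v\alpha\alpha^\top\preceq\frac b{\lambda^2}I\preceq\frac\beta\lambda I.\tag{4}$$

**Interpolation.** Extend the triples $(\alpha_j,\xi_j,V_j)$ to an infinite independent sequence. Realize $N$ as $N_1$, where $(N_t)$ is an independent Poisson process of rate $\lambda$. Define

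$$y_t=m+(1-t)(\phi-m)+\sum_{j\le N_t}\xi_j\alpha_j,\qquad B_t=\frac\Gamma k-\sum_{j\le N_t}V_j\alpha_j\alpha_j^\top .$$

Thus $(y_0,B_0)=(\phi,\Gamma/k)$. Let $\tau$ be the first time at which $B_t\succeq\beta I/\lambda$ fails, or $1$ if it does not fail in $[0,1]$. By Equation 4, Lemma 5.2 applies at every time before $\tau$, and $B_\tau\succeq0$.

Fix a measurable $f:\mathbb R^d\to[0,1]$. Before $\tau$, the gradient $\nabla_yF(y_t,B_t)$ is uniformly bounded. Between jumps, $F(y_t,B_t)$ changes at rate $-(\phi-m)\cdot\nabla_yF$, and $\phi-m=\lambda\mathbf E\alpha$. Jumps occur at rate $\lambda$. The compensation formula for a Poisson process therefore gives

$$\mathbf EF(y_\tau,B_\tau)-F(\phi,\Gamma/k)=\lambda\,\mathbf E\int_0^\tau\Delta(y_t,B_t)\,dt,$$

where

$$\Delta(y,B)=\mathbf E_{\alpha,\xi,V}\big[F(y+\xi\alpha,B-V\alpha\alpha^\top)-F(y,B)-\alpha\cdot\nabla_yF(y,B)\big].$$

By Lemma 5.2, $|\Delta|\le6e^{-2\ell}$ in the integral. Hence

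$$\big|\mathbf EF(y_\tau,B_\tau)-F(\phi,\Gamma/k)\big|\le6\lambda e^{-2\ell}\le\delta/k^2.\tag{5}$$

**One block.** On $\mathcal G$, we have $\tau=1$, and the conditional expectation of $f(\bar Y)$ given the Poisson process and the triples is $F(y_1,B_1)$. Thus $\mathbf Ef(\bar Y)$ differs from $\mathbf EF(y_\tau,B_\tau)$ by at most $\mathbf P[\mathcal G^c]\le2\delta/k^2$. Since $f$ was arbitrary, Equation 5 shows that $\bar Y$ is within $3\delta/k^2$ of $\mathcal N(\phi,\Gamma/k)$.

If $\bar Y$ had exactly that distribution, the vectors $\bar Y+G_i-\bar G$ would be jointly normal. Each would have mean $\phi$ and covariance $\Gamma$, and their cross-covariances would be $\Gamma/k-\Gamma/k=0$. The block is therefore within $3\delta/k^2$ of $k$ independent $\mathcal N(\phi,\Gamma)$ vectors.

**All blocks.** Given the pilot, the blocks are independent. Their errors sum to at most $3\delta/(k_0-1)\le\delta/2$. Adding the probability that Equation 2 fails proves statement 1.

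A block of size $k$ reads at most $(1+2\beta)(1+8\beta)k\le(1+11\beta)k$ outcomes. If $Y_t$ belongs to the block of size $k_0+J$, then $J\le t/k_0\le\beta t$. The blocks up to and including that one have total size at most $t+k_0+\beta t$. The number of outcomes read is therefore at most

$$2k_0+(1+11\beta)\big((1+\beta)t+k_0\big)\le(1+\eta)t+4k_0 .$$

This proves statement 3. □

## Part II: Lower Bounds

**Proof of Proposition 4.1.** Put $\nu=n/d\ge1$. The vector in the statement has coordinates $y_i=(N_i-\nu)/\sqrt\nu+G_i$, where the $N_i$ are multinomial counts. Let $\Psi=\sum_iy_i^3$. The third central moment of the binomial distribution gives

$$\mathbf E\Psi=(1-1/d)(1-2/d)\,d/\sqrt\nu .$$

Resampling one outcome moves at most two coordinates $i$ and $j$, each by $\nu^{-1/2}$. It changes $\Psi$ by $O(\nu^{-1/2}(1+y_i^2+y_j^2))$. Given $i$ and $j$, these coordinates have bounded fourth moments, so the mean square change is $O(1/\nu)$. The Gaussian Poincaré inequality bounds the expected conditional variance due to $G$ by $9\kappa\sum_i\mathbf Ey_i^4=O(d)$. The Efron–Stein inequality now gives $\operatorname{Var}\Psi=O(n/\nu+d)=O(d)$.

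Under a centered normal distribution with covariance at most $\kappa I$, the same statistic has mean zero and variance at most $27\kappa^3d$. When $n=o(d^2)$, we have $d/\sqrt\nu\gg\sqrt d$, and Chebyshev's inequality separates the two distributions. □

**Proof of Theorem 6.1.** Put $x=10\sqrt d$. Under $P$, let the first coordinate equal $x$ or $-x$ with probability $1/(2x^2)$ each, and $0$ otherwise. Under $Q$, let it equal $x$ with probability $1/x^2$, and $0$ otherwise. Under both, let the other coordinates be independent uniform signs. Both distributions satisfy the hypothesis of Theorem 5.3.

If $n_0\le d$, then $Y_1,\ldots,Y_d$ depend on at most $3d$ outcomes. Their distributions under $P$ and $Q$ are then within $3d/(2x^2)=0.015$.

Consider the event that their average has a positive first coordinate. Under $P$, its probability is at most $1/2+\delta$. Under $Q$, we have $\phi_1=1/x$, and $\Gamma_{11}\le2$ except with probability $\delta$. The event therefore has probability at least

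$$\mathbf P\big[Z\le1/(10\sqrt2)\big]-2\delta>0.528-2\delta .$$

These bounds require $3\delta>0.013$, which contradicts $\delta\le1/300$. □

**Proof of Theorem 6.2.** Let $P$ be the given distribution, and let $\phi$ be its mean.

For the first bound, choose $x$ in the ball with $|x-\phi|\ge R/2$. Put $\gamma=us/|x-\phi|\le1/2$, and let $Q$ draw from $P$ with probability $1-\gamma$ and return $x$ otherwise. The mean moves a distance $us$ toward $x$.

Let $\mathcal A$ be the event that the rule stops within $n$ outcomes with an output $y$ such that $(y-\phi)\cdot(x-\phi)\le0$. Under $P$, its probability is at least $1/2-2\delta\ge1/4$. Under $Q$, its probability is at most $e^{-u^2/2}+\delta=2\delta$. Since $Q^n\ge(1-\gamma)^nP^n$, we obtain $e^{-2\gamma n}\le8\delta\le\sqrt\delta$. Hence

$$n\ge\frac{u^2}{8\gamma}\ge\frac{uR}{16s}.$$

For the second bound, put $\sigma^2=\|\Sigma\|$. We may assume that $\sigma^2\ge2sR$ and $n\le\sigma^2/s^2$, since otherwise the claim is immediate. Let $x$ be a top unit eigenvector of $\Sigma$, and put $\gamma=s/\sigma^2$, so that $\gamma R\le1/2$. Let $Q$ have density $1+\gamma\,x\cdot(\zeta-\phi)$ with respect to $P$. Its mean is $\phi+sx$.

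By the Cauchy–Schwarz inequality, the rule exceeds $n$ outcomes under $Q$ with probability at most $\sqrt{\delta(1+s^2/\sigma^2)^n}\le\sqrt{3\delta}$. Truncate the rule at $n$ outcomes. Its outputs under $P$ and $Q$ are then within $O(\sqrt\delta)$ of two normal distributions whose Hellinger affinity is $e^{-1/8}$. The affinity of the outputs is thus at most $e^{-1/8}+O(\delta^{1/4})$.

On the other hand, $\sqrt{1+t}\ge1+t/2-t^2/8-|t|^3/4$ for $|t|\le1/2$. The affinity of $P$ and $Q$ is therefore at least

$$1-\frac{s^2}{8\sigma^2}(1+2\gamma R).$$

Affinity multiplies over independent outcomes and cannot decrease under processing. Taking logarithms, and using $s^2/\sigma^2\le\gamma R$, we obtain

$$n\ge\frac{\sigma^2}{s^2}\big(1-O(\delta^{1/4})-O(\gamma R)\big).$$

Finally, $\gamma R\,\sigma^2/s^2=R/s$. □

# References

[Austern and Mackey, 2022] Austern, M. and Mackey, L. (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.

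[Beskos et al., 2006] Beskos, A., Papaspiliopoulos, O., Roberts, G., and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society B*, 68:333–382.

[Boucheron et al., 2013] Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

[Brennan et al., 2018] Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. In *Conference on Learning Theory*.

[Carter, 2002] Carter, A. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Annals of Statistics*, 30:708–730.

[Chernozhukov et al., 2017] Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability*, 45:2309–2352.

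[Dagum and Horvitz, 1993] Dagum, P. and Horvitz, E. (1993). A Bayesian analysis of simulation algorithms for inference in belief networks. *Networks*, 23:499–516.

[Dagum et al., 2000] Dagum, P., Karp, R., Luby, M., and Ross, S. (2000). An optimal algorithm for Monte Carlo estimation. *SIAM Journal on Computing*, 29:1484–1496.

[Das et al., 2023] Das, A., Nagaraj, D., and Raj, A. (2023). Utilising the CLT structure in stochastic gradient based sampling: Improved analysis and faster algorithms. In *Conference on Learning Theory*.

[Eldan et al., 2020] Eldan, R., Mikulincer, D., and Zhai, A. (2020). The CLT in high dimensions: Quantitative bounds via martingale embedding. *Annals of Probability*, 48:2494–2524.

[Huber, 2017] Huber, M. (2017). A Bernoulli mean estimate with known relative error distribution. *Random Structures and Algorithms*, 50:173–182.

[Lahiri, 1951] Lahiri, D. (1951). A method of sample selection providing unbiased ratio estimates. *Bulletin of the International Statistical Institute*, 33:133–140.

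[Lou et al., 2024] Lou, M., Bresler, G., and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. Preprint.

[Ma and Wu, 2015] Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Annals of Statistics*, 43:1089–1116.

[Midzuno, 1952] Midzuno, H. (1952). On the sampling system with probability proportionate to sum of sizes. *Annals of the Institute of Statistical Mathematics*, 3:99–107.

[Minsker, 2017] Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics and Probability Letters*, 127:111–119.

[Pradhan and Dagum, 1996] Pradhan, M. and Dagum, P. (1996). Optimal Monte Carlo estimation of belief network inference. In *Uncertainty in Artificial Intelligence*. arXiv:1302.3598.

[Ramdas and Martinez-Taboada, 2026] Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

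[Tropp, 2015] Tropp, J. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8:1–230.

[Vollmer et al., 2016] Vollmer, S., Zygalakis, K., and Teh, Y. W. (2016). Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. *Journal of Machine Learning Research*, 17.

[Wagner, 1987] Wagner, W. (1987). Unbiased Monte Carlo evaluation of certain functional integrals. *Journal of Computational Physics*, 71:21–33.

[Zhai, 2018] Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, 170:821–845.
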